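# The Dimension Cost of Convexity in Learning Robust Priors for Private Quantile Release

Claude

*Autonomous unpublished manuscript*

## Abstract

A private quantile is more accurate when it is released with a good prior, and such priors can be learned by minimizing a convex bound on the error. Khodak et al. (2023) showed that for location families convexity conflicts with robustness: a convex loss grows at least linearly in the distance $R$ to an outlier, while the non-convex Cauchy loss grows as $\log R$. We determine how much is gained by allowing arbitrary families of priors with $D$ parameters, required to have constant loss whenever a given linear predictor is right. With $d\ge10$ features and $d^3\le D\le 2^d$, the best worst-case loss is $\Theta(R/\log D+\log R)$. This holds whether the loss itself or only an upper bound on it must be convex. Without features the two requirements separate: the rates are $\Theta(R/D+\log R)$ for $D\ge2$ and $\Theta(DR^{1/D})$ for $D\le\log R$, respectively. As a consequence, when $d\ge4$ and $\log_2D\le\min\{d,\sqrt R\}$, a $1/\log R$ fraction of outlying datasets forces every continuous convex error bound on a compact domain, for every $\varepsilon$-private mechanism with $\varepsilon\le1$, up to the prediction-free rate $\Omega(\log(R)/\varepsilon)$. A Cauchy prior has error $O(1/\varepsilon)$ on the same data.

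## 1 Introduction

Releasing a quantile under differential privacy (DP) is easier when we know roughly where it lies. If a prior $\mu$ gives mass $e^{-U}$ to the interval of correct answers, the exponential mechanism with base measure $\mu$ has expected rank error $O((1+U)/\varepsilon)$. Khodak et al. (2023) use $U$ as a loss and learn priors from other datasets. Their priors are centered at a linear function $\langle\mathbf w,\mathbf f\rangle$ of public features $\mathbf f\in\mathbb R^d$.

This approach meets an obstacle. When the prediction is off by $R$, a Cauchy prior has loss $O(\log R)$, but its loss is not convex. Their Theorem 5.1 shows that every location family with a convex loss pays $\Omega(R)$ instead. They therefore learn a Laplace prior and mix in a heavy-tailed one afterwards.

That theorem leaves several ways around it. We could use priors that are not translates of one another, add parameters, minimize a convex upper bound on $U$, or change the mechanism. We quantify each of these:

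1. **Without features, the obstacle can be avoided.** A convex upper bound with two parameters has worst-case loss $O(\sqrt R)$, and $\Theta(\log R)$ parameters are necessary and sufficient to match the Cauchy prior up to constants. If $U$ itself must be convex, $\Theta(R/\log R)$ parameters are needed (Section 3.2).
2. **With features, it is nearly unavoidable.** For $d\ge4$ and $2\le D\le2^d$, no convex upper bound improves on the Laplace prior by more than a factor $O(\log D)$. A family with convex $U$ attains this factor, down to the trivial limit $\log R$, once $D\ge d^3$ (Section 3.3).
3. **Mixing afterwards does not repair the damage.** For families with convex $U$ that contain a flat prior and have subexponential dimension, a few outliers make the learned prior inaccurate on *every* dataset. Other private mechanisms admit no convex guarantee of smaller order (Section 4).

The table gives the optimal worst-case loss when correct predictions must have loss at most a fixed constant $c\ge5$.

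| | $U$ is convex | convex upper bound on $U$ |
|---|---|---|
| no features | $\Theta(R/D+\log R)$ for $D\ge2$ | $\Theta(DR^{1/D})$ for $D\le\log R$ |
| $d\ge10$ features, $d^3\le D\le2^d$ | $\Theta(R/\log D+\log R)$ | $\Theta(R/\log D+\log R)$ |

## 2 Related work

Learning predictions through convex bounds on an algorithm's cost was proposed by Khodak et al. (2022) and applied to quantiles by Khodak et al. (2023). Later work improves the dependence of private quantile release on the number of quantiles (Imola et al., 2025). The question here arises already for one quantile, and we know of no result on it beyond Theorem 5.1 of Khodak et al. (2023). Convexity of $U$ is the same as concavity of an interval-censored log-likelihood. Sufficient conditions for this are classical (Burridge, 1981; Pratt, 1981) and extend to transformation models (Ekvall & Bottai, 2022), which we use in a construction.

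Convex losses in the *original* parameter $\mathbf w$ are known to be fragile, both in classification (Long & Servedio, 2010; Ben-David et al., 2012) and in regression (Chen et al., 2020; Compton & Schramm, 2026). The closest work allowing a change of parameters is that of Daniely et al. (2014), on halfspaces with margin $\gamma$. Up to polylogarithmic factors, they prove that efficient kernel methods have approximation ratio $\Omega(1/\gamma)$, and that finite-dimensional generalized linear methods with Lipschitz loss have ratio $\Omega(1/\sqrt\gamma)$.

We borrow their plan of using spherical harmonics to reduce to a univariate polynomial inequality. Our problem differs from theirs, with $R$ in the role of $1/\gamma$. Our argument allows arbitrary convex functions of the parameter, handles many labels at once, and loses neither the square root nor the logarithms. Our matching construction follows the idea of polynomial approximation to a sigmoid (Birnbaum & Shalev-Shwartz, 2012).

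Chornomaz et al. (2024) bound the dimension of general reductions from classification to convex optimization, and relate such reductions to halfspace representations. We also pass to halfspaces in the proof of Theorem 3.2. Convex surrogates of logarithmic dimension built from $\ell_\infty$ codes appear in multiclass classification (Ramaswamy et al., 2018), and the construction in Theorem 3.1 is of this kind.

## 3 Convex families of priors

### 3.1 Problem formulation

The error of $o\in\mathbb R$ as the $q$-quantile of a dataset $\mathbf x$ of $n$ distinct points is
$$\operatorname{Gap}_q(\mathbf x,o)=\big||\{i:\mathbf x_i<o\}|-\lfloor qn\rfloor\big|.$$
It vanishes on the *optimal interval* $I$. The exponential mechanism (EM) samples $o$ with probability proportional to $e^{-\varepsilon\operatorname{Gap}_q(\mathbf x,o)/2}\mu(do)$ and is $\varepsilon$-DP with respect to changing one point. Write $U=-\log\mu(I)$. Lemma A.1 of Khodak et al. (2023) gives $\Pr\{\operatorname{Gap}_q\ge t\}\le e^{U-\varepsilon t/2}$, and so
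$$\mathbb E\operatorname{Gap}_q\le\tfrac2\varepsilon(U+1).\tag{1}$$

Fix an integer $R\ge2$ and let $J_y=(y-\frac12,y+\frac12]$. An **example** is a pair $(\mathbf f,y)$ with $\|\mathbf f\|_2\le1$ and $y\in\{-R,\dots,R\}$. It stands for a dataset with features $\mathbf f\in\mathbb R^d$ and optimal interval $J_y$. We say that $\mathbf w$ **predicts** the example if $\langle\mathbf w,\mathbf f\rangle\in J_y$. The case *without features* is $d=1$ with $\mathbf f$ fixed to $1$.

**Definition 3.1.** A **convex scheme** of dimension $D$ consists of a convex set $\Theta\subseteq\mathbb R^D$, probability measures $\mu_{\theta,\mathbf f}$ on $\mathbb R$, and convex functions $\ell_{\mathbf f,y}:\Theta\to[0,\infty]$ such that
$$\ell_{\mathbf f,y}(\theta)\ge-\log\mu_{\theta,\mathbf f}(J_y).$$
It is **exact** if equality holds and $\theta\mapsto-\log\mu_{\theta,\mathbf f}(I)$ is convex for every bounded interval $I$.

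The dependence on $\mathbf f$ and $y$ is arbitrary, and nothing needs to be efficiently computable.

**Definition 3.2.** A scheme **achieves** $(c,G)$ if for every $\|\mathbf w\|_2\le R$ there is a parameter $\theta_{\mathbf w}\in\Theta$ whose loss is at most $c$ on every example that $\mathbf w$ predicts, and at most $G$ on every example.

Thus $c$ measures consistency and $G$ measures robustness to outliers. The Laplace scheme has $D=d+1$ and achieves $(O(1),O(R))$. Our non-convex benchmark is the Cauchy prior with location $\langle\mathbf w,\mathbf f\rangle$ and scale one, which meets the two requirements with
$$c=2,\qquad G=2\log R+3.\tag{2}$$
Since the intervals $J_y$ are disjoint, every scheme satisfies
$$\sum_ye^{-\ell_{\mathbf f,y}(\theta)}\le1\quad\text{for all }\theta,\mathbf f.\tag{3}$$
In particular, $G\ge\log(2R+1)>1$.

### 3.2 Warm-up: Priors without features

The Laplace loss is large because its parameters lie on a line, where $2R+1$ separated points must spread over a distance of order $R$. Folding the line into a cube brings them closer together.

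**Theorem 3.1** (proof in Appendix A.1). *Without features, for each $D\ge1$ there is a convex scheme of dimension $D$ with*
$$\ell_y(\theta_w)\le\log2+16D\,|y-y'|^{1/D}\quad\text{whenever }w\in J_{y'}.$$
*Conversely, every convex scheme of dimension $D\le\log(2R+1)$ that achieves $(c,G)$ has*
$$G\ge\tfrac De\big((2R+1)e^{-c}\big)^{1/D}.$$

This scheme uses a convex upper bound on $U$. The next result shows that it has to.

**Theorem 3.2** (proof in Appendix A.2). *Without features, every exact scheme of dimension $D$ that achieves $(c,G)$ has*
$$G\ge\frac{e^{-2c}R}{600D}.$$

In an exact scheme, the parameters whose prior has a given quantile below a given point are cut out by a hyperplane. These hyperplanes cannot cross, and this prevents folding. Theorem 3.4 below, with $d=1$, gives the matching bound $O(R/D+\log R)$ for $D\ge2$ and $c\ge5$.

### 3.3 Priors with features

For $d\ge4$ and $D\ge2$ define
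$$r(d,D)=\min_{1\le a\le d/2-1}aD^{2/a}.$$
If $D\le2^d$, the choice $a=\max\{1,\frac14\log_2D\}$ gives $r(d,D)=O(\log D)$. For all $D$, the choice $a=d/4$ gives $r(d,D)\le dD^{8/d}$. Our main result is that $r$ limits the gain over the Laplace scheme.

**Theorem 3.3** (proof in Appendix A.3). *Let $d\ge4$ and $D\ge2$. Every convex scheme of dimension $D$ that achieves $(c,G)$ has*
$$G\ge\frac{e^{-c}R}{750\,r(d,D)}.$$
*The same bound holds with $D=\max\{2,L\Delta\}$ if instead $\Theta$ is a convex set of diameter $\Delta$ in a Hilbert space and the losses are $L$-Lipschitz.*

The proof finds one feature vector $\mathbf f$ and about $R/(rG)$ labels $y$ with the following property. For each of them, we can average the parameters $\theta_{\mathbf w}$ over weights $\mathbf w$ that predict $(\mathbf f,y)$, mix in an $O(1/G)$ fraction of other parameters, and arrive at the *same* point of $\Theta$. By convexity this point has loss $c+O(1)$ on all of those labels, and (3) limits their number.

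The bound is attained by exact schemes.

**Theorem 3.4** (proof in Appendix A.4). *There is an absolute constant $C$ such that for every $d\ge1$ and odd $k\le R$ there is an exact scheme of dimension at most $\min\{\binom{d+2k-1}d,\,C^kd^2\}$ that achieves*
$$\left(5+\log\sigma,\ \ \frac{11R}{k\sigma}+\log(4k\sigma)\right)\quad\text{for every }\sigma\in[1,R].$$

At $k=1$ the construction is essentially the Laplace scheme, with $\sigma$ proportional to its scale. Together the two theorems determine the tradeoff between $c$ and $G$.

**Corollary 3.1** (proof in Appendix A.4). *Let $d\ge10$, $d^3\le D\le2^d$ and $c\ge5$. The least $G$ achievable in dimension $D$, by convex schemes or by exact ones, is*
$$\Theta\!\left(\frac{e^{-c}R}{\log D}+\log R\right).$$
*For $d\ge4$ and large $R\ge d^2$, the least dimension that achieves $(O(1),O(\log R))$ is $R^{\Theta(d)}$.*

Up to the constant in the exponent, matching the Cauchy prior therefore takes as many parameters as there are points in a unit grid of weight vectors.

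## 4 Consequences for private release

### 4.1 Learning in the presence of outliers

Theorem 3.3 concerns worst-case losses. One might hope that a learner minimizing the *average* loss would give up on rare outliers and fit the other datasets well. For a suitable distribution it fits none of them.

**Theorem 4.1** (proof in Appendix B.1). *Let $d\ge4$, $D\ge2$, $\eta\in(0,\frac12]$ and $M\ge1$. Consider a convex scheme of dimension $D$ with compact $\Theta$ and finite continuous losses, and a continuous strictly convex regularizer $\operatorname{reg}:\Theta\to[0,1]$. There are $\|\mathbf w\|_2\le R$ and a finitely supported distribution $\mathcal P$ over examples such that:*

1. *$\mathbf w$ predicts a sample from $\mathcal P$ with probability at least $1-\eta$.*
2. *If $\min_\theta\mathbb E_{\mathcal P}\ell_{\mathbf f,y}(\theta)\le M$, then the minimizer $\hat\theta$ of $\operatorname{reg}+\mathbb E_{\mathcal P}\ell_{\mathbf f,y}$ satisfies, on every example in the support of $\mathcal P$,*
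$$\ell_{\mathbf f,y}(\hat\theta)\ge\log\frac{\eta R}{800\,(M+1)\,r(d,D)}.$$

The regularizer only makes the minimizer unique and may be arbitrarily small. For an exact scheme, the condition in part 2 holds with $M=O(\log R)$ as soon as the family contains a roughly flat prior, such as a Laplace prior of scale $R$.

### 4.2 From loss to rank error

Part 1 of the next result concerns the error actually incurred, even after the mixing step of Khodak et al. (2023, Section 4.2). Part 2 concerns what a convex bound can certify about an arbitrary mechanism.

**Corollary 4.1** (proof in Appendix B.2). *Let $R$ exceed an absolute constant, $\varepsilon\le1$, $d\ge4$ and $1\le\log_2D\le\min\{d,\sqrt R\}$. Let $\Theta\subset\mathbb R^D$ be compact and convex. In each case below there is a distribution over datasets and features on which EM with a Cauchy prior centered at some $\langle\mathbf w,\mathbf f\rangle$ releases the median with expected error $O(1/\varepsilon)$, while the stated bound holds.*

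1. *Take an exact scheme on $\Theta$ whose priors have densities, whose losses are finite and continuous, and in which some parameter has loss at most $\log^2R$ on all examples. Learn $\hat\theta$ as in Theorem 4.1, and mix its prior in any proportion with any prior of density at most $1/R$. On every dataset in the support, EM then has error at least $\lfloor\frac{\log R}{3\varepsilon}\rfloor$ with probability at least $1-2R^{-1/6}$.*
2. *Take any $\varepsilon$-DP mechanisms $\mathcal A_{\theta,\mathbf f}$ and any finite continuous convex functions $B_{\mathbf x,\mathbf f}$ on $\Theta$ with $B_{\mathbf x,\mathbf f}(\theta)\ge\mathbb E\operatorname{Gap}_{1/2}(\mathbf x,\mathcal A_{\theta,\mathbf f}(\mathbf x))$. Then $\min_\theta\mathbb EB_{\mathbf x,\mathbf f}(\theta)=\Omega(\log(R)/\varepsilon)$.*

Both bounds have the largest possible order, because by (1) a uniform prior has error $O(\log(R)/\varepsilon)$ without any prediction.

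## 5 Conclusion

The conflict between convexity and robustness has different causes with and without features. Without them it comes from asking $U$ itself to be convex, and an upper bound in $O(\log R)$ dimensions removes it. With many features it persists, up to a factor $\log D$, for every convex upper bound of subexponential dimension.

Our results do not establish computational hardness, and they do not cover learners that use non-convex steps or an adaptive sequence of convex programs. With features, we also leave open the cases $d\le3$, a factor $O(\log d)$ when $d<D<d^3$, and the exact exponent of $D$ when $D\gg2^d$.

## A Section 3 details

### A.1 Convex upper bounds without features

*Proof of Theorem 3.1.* The discrete Hilbert curve (Butz, 1971) lists the points of an arbitrarily large cube in $\mathbb Z^D$. Consecutive points are adjacent, and each aligned block of $2^{jD}$ indices fills a cube of side $2^j$. Let $h(-R),\dots,h(R)$ be its first $2R+1$ points. If $2^{(j-1)D}<|y-y'|\le2^{jD}$, then $y$ and $y'$ lie in equal or consecutive blocks, so
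$$\|h(y)-h(y')\|_\infty\le2^{j+1}\le4|y-y'|^{1/D}.$$

Define $\ell_y(\theta)=\log2+4D\|\theta-h(y)\|_\infty$. At most one lattice point is at distance less than $\frac12$ from $\theta$. For $j\ge1$, at most $(j+1)^D\le2^{jD}$ are at a distance in $[\frac j2,\frac{j+1}2)$. Hence
$$\sum_ye^{-\ell_y(\theta)}\le\tfrac12\Big(1+\sum_{j\ge1}(2e^{-2})^{jD}\Big)\le1.$$
The prior with density proportional to $e^{-\ell_y(\theta)}$ on $J_y$ therefore makes this a convex scheme. Take $\theta_w=h(y')$ for $w\in J_{y'}$.

For the converse, let $K$ be the convex hull of $\theta_{-R},\dots,\theta_R$. Set $p=D/G$, which is at most one by (3). The set $(1-p)\theta_y+pK$ occupies at least a $p^D$ fraction of $K$, with volume measured in the affine hull of $K$. On this set $\ell_y\le c+pG=c+D$. By (3), no point lies in more than $e^{c+D}$ of these sets. Thus $(2R+1)p^D\le e^{c+D}$, which rearranges to the claim. ∎

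### A.2 Exact schemes without features

We first bound the length of a chain of well-separated, non-crossing hyperplanes. The volume argument is an $\ell_1$ analogue of the elliptical potential argument from online learning.

**Lemma A.1.** *Let $K\subset\mathbb R^D$ be compact and convex, let $\vartheta_1,\dots,\vartheta_T\in K$, and let $p\in(0,1)$. Let $h_1\ge\dots\ge h_{T-1}$ be affine functions on $K$ with $a_t=\max_Kh_t>0$ and $b_t=\max_K(-h_t)>0$. If*
$$h_t(\vartheta_t)\le-pa_t\quad\text{and}\quad h_t(\vartheta_{t+1})\ge pb_t\qquad\text{for all }t<T,\tag{4}$$
*then $T\le49(D+1)/p$.*

*Proof.* The $a_t$ are non-increasing and the $b_t$ are non-decreasing, so the indices with $a_t\ge b_t$ form an initial segment $1,\dots,t^*$. We show that $t^*\le24(D+1)/p$. The same bound for the number of remaining indices follows by replacing $h_t$ with $-h_{T-t}$ and $\vartheta_t$ with $\vartheta_{T+1-t}$.

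Assume $t^*\ge1$ and scale all the functions so that $a_{t^*}=1$. For $t\le t^*$ we have $b_t\le1$, and (4) gives $1\le a_t\le b_t/p\le1/p$. Fix an integer $j\ge0$ with $p2^j\le1$, and let $t_0,\dots,t_1$ be the indices $t\le t^*$ with $2^j\le a_t<2^{j+1}$.

For $t_0<t\le t_1$ put $u_t=h_{t-1}-h_t\ge0$. By (4) and telescoping,
$$u_t(\vartheta_t)\ge p2^j,\qquad\sum_{s=t+1}^{t_1}u_s(\vartheta_t)\le b_{t_1}\le1,\qquad\sum_{s=t_0+1}^{t_1}u_s(\vartheta_t)\le a_{t_0}+b_{t_1}\le3\cdot2^j.$$
The $u_s$ span a space of dimension at most $D+1$. In that space define the Minkowski sums
$$Z=\sum_{s=t_0+1}^{t_1}[-u_s,u_s],\qquad Z_t=2^{-j}Z+\sum_{s=t+1}^{t_1}[-u_s,u_s].$$

For $t_0<t\le t_1$, every $v\in Z_t$ has $|v(\vartheta_t)|\le4$. So each chord of $Z_t$ parallel to $u_t$ has length at most $8/(p2^j)$, in units of $u_t$. Passing to $Z_{t-1}=Z_t+[-u_t,u_t]$ lengthens each such chord by two, and therefore
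$$\operatorname{vol}Z_{t-1}\ge(1+p2^j/4)\operatorname{vol}Z_t.$$
Since $Z_{t_0}=(1+2^j)Z_{t_1}$, we obtain
$$(t_1-t_0)\log(1+p2^j/4)\le(D+1)\log(1+2^j).$$
Using $\log(1+x/4)\ge x/5$ on $[0,1]$ gives $t_1-t_0+1\le6(D+1)(j+1)/(p2^j)$. Summing over $j$ yields $t^*\le24(D+1)/p$. ∎

*Proof of Theorem 3.2.* Let $\alpha=e^{-c}$ and let $K$ be the convex hull of $\theta_{-R},\dots,\theta_R$. Put $F_y(\theta)=\mu_\theta((-\infty,y+\frac12])$. Both $F_y$ and $1-F_y$ are log-concave in $\theta$, being limits of masses of bounded intervals. For $-R\le y<R$, both are at least $e^{-G}$ on $K$.

*Choosing a level.* Each interval $[F_{y-1}(\theta_y),F_y(\theta_y)]\subseteq[0,1]$ has length at least $\alpha$. By averaging, some $q$ lies in the middle thirds of $T\ge2\alpha R/3$ of them, say for $y_1<\dots<y_T$. Write $\vartheta_t=\theta_{y_t}$. For $t<T$,
$$F_{y_t}(\vartheta_t)\ge q+\alpha/3,\qquad F_{y_t}(\vartheta_{t+1})\le q-\alpha/3.$$
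Let $p=\alpha/(4G)$. For all $\theta\in K$, log-concavity gives
$$F_{y_t}((1-p)\vartheta_t+p\theta)\ge F_{y_t}(\vartheta_t)e^{-pG}\ge F_{y_t}(\vartheta_t)-\alpha/4>q.$$
The same argument applied to $1-F_{y_t}$ gives $F_{y_t}((1-p)\vartheta_{t+1}+p\theta)<q$.

*Passing to hyperplanes.* The set $A_t=\{\theta\in K:F_{y_t}(\theta)\ge q\}$ and its complement in $K$ are nonempty and convex. So there is an affine $h_t$, not identically zero on $K$, with $h_t\le0$ on $A_t$ and $h_t\ge0$ on $K\setminus A_t$. Applying the last two inequalities with $\theta$ a maximizer and a minimizer of $h_t$, respectively, yields (4). By (4), if either of $a_t,b_t$ is positive then so is the other. Hence both are positive.

*Ordering them.* Since $A_t\subseteq A_{t+1}$, the convex set $\{(-h_t(\theta),h_{t+1}(\theta)):\theta\in K\}$ misses the open positive quadrant. Separating the two gives $\lambda,\lambda'\ge0$, not both zero, with $\lambda'h_{t+1}\le\lambda h_t$ on $K$. Both are positive because $b_t>0$ and $a_{t+1}>0$. We may therefore rescale $h_2,h_3,\dots$ in turn so that $h_{t+1}\le h_t$, and this preserves (4).

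Lemma A.1 now gives $2\alpha R/3\le49(D+1)/p\le392DG/\alpha$. ∎

### A.3 The lower bound with features

We use two classical facts.

**Spherical averages** (see Atkinson & Han, 2012, Chapter 2). For a function $v$ on the unit sphere $S^{d-1}$, let $(\mathsf A_tv)(\mathbf f)$ be its average over $\{\mathbf u\in S^{d-1}:\langle\mathbf u,\mathbf f\rangle=t\}$. The space $L^2$ of the uniform probability measure is the orthogonal sum of the spaces of spherical harmonics. On those of degree $j$, the operator $\mathsf A_t$ is multiplication by the degree-$j$ polynomial
$$P_j(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,Z\big)^j,$$
where $Z$ is one coordinate of a uniform point on $S^{d-2}$. Here $1-Z^2\sim\operatorname{Beta}(\frac d2-1,\frac12)$.

**Interpolation** (Riesz, 1914). Let $x_j=(2j-1)\pi/(2k)$. Every trigonometric polynomial $g$ of degree at most $k$ satisfies
$$g'(\phi)=\sum_{j=1}^{2k}\frac{(-1)^{j+1}}{4k\sin^2(x_j/2)}\,g(\phi+x_j),$$
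and the absolute values of the coefficients sum to $k$. We write this as
$$g'(\phi)=k\,\mathbb E[\chi\,g(\phi+X)]\tag{5}$$
for a jointly distributed sign $\chi$ and shift $X$. Taking $g=1$ shows that $\mathbb E\chi=0$.

The next lemma perturbs neighboring slices of the sphere so that averaging over them gives almost the same operator.

**Lemma A.2.** *Let $1\le a\le d/2-1$, let $k\ge1$ be an integer, and let $p\in(0,1]$. There are an integer $H$ with $pR/(4k)\le H\le R$ and measures $\pi_{\mathbf f,y}$ on $S^{d-1}$, for unit vectors $\mathbf f$ and $y=0,\dots,H-1$, such that:*

1. *$\pi_{\mathbf f,y}$ is the uniform probability measure on $\{\mathbf u:R\langle\mathbf u,\mathbf f\rangle=y\}$ plus a nonnegative measure of mass $p$.*
2. *The operators $(\mathsf M_yv)(\mathbf f)=\int v\,d\pi_{\mathbf f,y}$ on $L^2$ satisfy*
$$\sum_{y=0}^{H-2}\|\mathsf M_{y+1}-\mathsf M_y\|\le2p\,(6a/k)^a.$$

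*Proof.* Let $\tau=p/k\le1$ and $H=\lfloor\frac R2\sin\tau\rfloor+1\ge R\tau/4$. Put $\phi_y=\arcsin(2y/R)\in[0,\tau]$ and define
$$\mathsf M_y=\mathsf A_{y/R}+k\int_0^\tau\mathbb E\Big[(1-\chi\,1_{\phi\le\phi_y})\,\mathsf A_{\frac12\sin(\phi+X)}\Big]d\phi.$$
The weights are nonnegative, and the second term has mass $k\tau=p$ because $\mathbb E\chi=0$. This defines $\pi_{\mathbf f,y}$ and proves part 1.

Let $g_j(\phi)=P_j(\frac12\sin\phi)$, a trigonometric polynomial of degree at most $j$. On harmonics of degree $j$, the operator $\mathsf M_{y+1}-\mathsf M_y$ is multiplication by
$$\int_{\phi_y}^{\phi_{y+1}}\Big(g_j'(\phi)-k\,\mathbb E[\chi\,g_j(\phi+X)]\Big)d\phi.\tag{6}$$
By (5) this vanishes for $j\le k$.

Now let $j>k$. The density of $1-Z^2$ is an increasing function times the $\operatorname{Beta}(\frac d2-1,1)$ density. Hence $\Pr\{1-Z^2\le s\}\le s^a$ for all $s\ge0$, and for $\lambda>0$,
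$$\mathbb Ee^{-\lambda(1-Z^2)}\le\Gamma(a+1)\lambda^{-a}\le(a/\lambda)^a.$$
With $t=\frac12\sin\phi$ and $\zeta=t+i\sqrt{1-t^2}Z$ we have
$$|\zeta|^2=1-(1-t^2)(1-Z^2)\le e^{-\frac34(1-Z^2)},\qquad|\partial_\phi\zeta|\le1.$$
Since $j-1\ge j/2$, it follows that $\mathbb E|\zeta|^{j-1}\le(6a/j)^a$. Thus $|g_j|\le(6a/j)^a$ and $|g_j'|\le j(6a/j)^a$.

The integrand in (6) is therefore at most $2j(6a/j)^a$ in absolute value, which is at most $2k(6a/k)^a$ because $a\ge1$. The intervals $[\phi_y,\phi_{y+1}]$ have total length at most $p/k$, which proves part 2. ∎

*Proof of Theorem 3.3.* Let $a$ attain the minimum in $r=r(d,D)$. Apply Lemma A.2 with $p=1/G$ and $k=\lceil24r\rceil\le25r$. Then
$$\sum_y\|\mathsf M_{y+1}-\mathsf M_y\|\le\frac p{2D^2}.\tag{7}$$

Using a finite net, choose a Borel map $\mathbf u\mapsto\mathbf w(\mathbf u)$ with finitely many values, such that $\|\mathbf w(\mathbf u)\|_2\le R$ and $\|\mathbf w(\mathbf u)-R\mathbf u\|_2<\frac12$. Write $\theta(\mathbf u)=\theta_{\mathbf w(\mathbf u)}$. Then
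$$\ell_{\mathbf f,y}(\theta(\mathbf u))\le c\ \text{ if }R\langle\mathbf u,\mathbf f\rangle=y,\qquad\ell_{\mathbf f,y}(\theta(\mathbf u))\le G\ \text{ always}.\tag{8}$$
All averages of $\theta(\mathbf u)$ below are finite convex combinations.

*Choosing coordinates.* The vectors $\xi(\mathbf u)=(1,\theta(\mathbf u))$ span a space of dimension $N\le D+1$. Among them choose a basis $\xi(\mathbf u_1),\dots,\xi(\mathbf u_N)$ with the largest absolute determinant; this is a barycentric spanner (Awerbuch & Kleinberg, 2008). By Cramer's rule,
$$\xi(\mathbf u)=\sum_{i=1}^Nb_i(\mathbf u)\,\xi(\mathbf u_i)\quad\text{with }|b_i|\le1.$$
The first coordinate shows that $\sum_ib_i=1$.

*Choosing $\mathbf f$.* Let $\beta_y(\mathbf f)\in\mathbb R^N$ have entries $\beta_{y,i}=(\mathsf M_yb_i)(\mathbf f)$, which sum to $1+p$. For uniform $\mathbf f$, Cauchy–Schwarz and (7) give
$$\mathbb E\sum_y\|\beta_{y+1}(\mathbf f)-\beta_y(\mathbf f)\|_2\le\frac{p\sqrt N}{2D^2}\le\frac pN,$$
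where we used $(D+1)^{3/2}\le2D^2$. Fix an $\mathbf f$ for which the sum is at most $p/N$. Then $|\beta_{y,i}-\beta_{0,i}|\le p/N$ for all $y$ and $i$.

*Making the averages equal.* Define
$$\pi_y'=\pi_{\mathbf f,y}+\sum_{i=1}^N\Big(\frac pN+\beta_{0,i}-\beta_{y,i}\Big)\delta_{\mathbf u_i}.$$
The added weights are nonnegative and sum to $p$. Moreover,
$$\int\xi\,d\pi_y'=\sum_{i=1}^N\Big(\frac pN+\beta_{0,i}\Big)\xi(\mathbf u_i),$$
which does not depend on $y$. Hence the point $\bar\theta=\frac1{1+2p}\int\theta(\mathbf u)\,d\pi_y'\in\Theta$ is the same for all $y$. By convexity and (8),
$$\ell_{\mathbf f,y}(\bar\theta)\le\frac{c+2pG}{1+2p}\le c+2\qquad\text{for }y=0,\dots,H-1.$$
Now (3) gives $e^{c+2}\ge H\ge R/(100rG)$. Since $100e^2<750$, the first claim follows.

*Hilbert spaces.* Operator norms on $L^2$ are unchanged for Hilbert-valued functions. Apply (7) to $\theta(\mathbf u)$ minus a fixed point of $\Theta$. This gives an $\mathbf f$ for which all the points $\bar\theta_y=\frac1{1+p}\int\theta(\mathbf u)\,d\pi_{\mathbf f,y}$ lie within $\Delta/(2D^2)\le1/L$ of $\bar\theta_0$. By (8), $\ell_{\mathbf f,y}(\bar\theta_y)\le c+1$. So $\ell_{\mathbf f,y}(\bar\theta_0)\le c+2$ for every $y$, and we conclude as before. ∎

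### A.4 A matching exact scheme

*Proof of Theorem 3.4.* We pull the Laplace distribution back through an increasing function that is steep near the prediction and nearly flat far from it.

*The profile.* Let $T_k$ be the Chebyshev polynomial, so that $T_k(\sin\phi)=\pm\sin k\phi$ for odd $k$. Define
$$S(z)=\int_0^z\Big(\frac{T_k(t)}{kt}\Big)^2dt=zQ(z),$$
a polynomial of degree $2k-1$. On $[-1,1]$ we have $0\le S'(z)\le\min\{1,(kz)^{-2}\}$, and hence $|S|\le2/k$. For $|z|\le1/k$ we have $S'(z)\ge4/\pi^2>0.4$.

For $|o|\le R+1$ put $\bar o=o/(3R)$, $\mathbf u=\mathbf w/R$ and $z=\bar o-\langle\mathbf u,\mathbf f\rangle/3$. Then $|\bar o|\le\frac12$ and $|z|\le1$. Expand
$$Q(z)=\sum_{j=0}^{2k-2}q_j(\bar o)\langle\mathbf u,\mathbf f\rangle^j.$$
The coefficients of $T_k$ have absolute sum at most $3^k$, so those of $Q$ have absolute sum at most $9^k$. It follows that $\sum_j|q_j(\bar o)|\le9^k$ and $\sum_j|q_j'(\bar o)|\le2k9^k$.

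Let $m_0=1$. For $j\ge1$, let $m_j(\mathbf u,\mathbf f)$ be any approximation of $\langle\mathbf u,\mathbf f\rangle^j$ with uniform error at most $\delta=1/(6k^29^k)$. Set
$$g_{\mathbf w,\sigma,\mathbf f}(o)=\frac{3R}\sigma\,z\Big(\frac1k+\sum_jq_j(\bar o)\,m_j(\mathbf u,\mathbf f)\Big).$$
This function vanishes at $o=\langle\mathbf w,\mathbf f\rangle$. The approximation changes $\sigma g'$ by at most $(1+2k)9^k\delta\le\frac1{2k}$, so
$$S'(z)+\tfrac1{2k}\le\sigma g'(o)\le S'(z)+\tfrac3{2k}.\tag{9}$$

*The parameters.* We give two choices of $m_j$ for which $g_{\mathbf w,\sigma,\mathbf f}(o)=\langle\theta_{\mathbf w,\sigma},\Phi(\mathbf f,o)\rangle$ for some map $\Phi$.

The first is $m_j=\langle\mathbf u,\mathbf f\rangle^j$. Then $\sigma g$ is a polynomial of degree at most $2k-1$ in $\mathbf w$. We let $\theta_{\mathbf w,\sigma}$ list its $\binom{d+2k-1}d$ possible monomials, divided by $\sigma$.

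For the second, round $\mathbf u$ and $\mathbf f$ to points $\hat{\mathbf u},\hat{\mathbf f}$ of a $\delta/(8k)$-net of the unit ball, of size at most $(24k/\delta)^d$. This changes $\langle\mathbf u,\mathbf f\rangle^j$ by at most $\delta/2$. By the lemma of Johnson & Lindenstrauss (1984), any $n$ vectors of norm at most one can be mapped to dimension $O(\delta^{-2}\log n)$ with all inner products preserved to within $\delta/2$. Apply it to the $j$-th tensor powers of the net points. This gives maps $\Psi_j$ into dimension $O(\delta^{-2}d\log(k/\delta))$ for which $m_j=\langle\Psi_j(\hat{\mathbf u}),\Psi_j(\hat{\mathbf f})\rangle$ has error at most $\delta$. Since $z$ is affine in $\mathbf w$, we can take
$$\theta_{\mathbf w,\sigma}=\sigma^{-1}(1,\mathbf w)\otimes\big(1,\Psi_1(\hat{\mathbf u}),\dots,\Psi_{2k-2}(\hat{\mathbf u})\big),$$
which has dimension at most $C^kd^2$.

*The priors.* Let $\Theta$ be the convex hull of the $\theta_{\mathbf w,\sigma}$ over $\|\mathbf w\|_2\le R$ and $\sigma\in[1,R]$. For $\theta\in\Theta$, the function $g_{\theta,\mathbf f}=\langle\theta,\Phi(\mathbf f,\cdot)\rangle$ is continuous and increasing on $[-R-1,R+1]$ by (9). Extend it continuously with slope one outside this interval. Define
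$$\mu_{\theta,\mathbf f}((o,o'])=\int\tfrac12e^{-|t|}\,1\{g_{\theta,\mathbf f}(o)\le t\le g_{\theta,\mathbf f}(o')\}\,dt.$$
Because $g_{\theta,\mathbf f}$ is affine in $\theta$, the integrand is log-concave in $(\theta,t)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so the scheme is exact.

*The losses.* At $\theta_{\mathbf w,\sigma}$ the density is $\frac12e^{-|g|}g'$. On the interval $J_y$ containing $\langle\mathbf w,\mathbf f\rangle$ we have $|z|\le1/(3R)\le1/k$. There (9) gives $g'\ge0.4/\sigma$ and $|g|\le2.5$, so the loss is at most $5+\log\sigma$. On every $J_y$, (9) gives $g'\ge1/(2k\sigma)$ and $|g|\le11R/(k\sigma)$. So the loss is always at most $11R/(k\sigma)+\log(4k\sigma)$. ∎

*Proof of Corollary 3.1.* The lower bound on $G$ follows from Theorem 3.3 and (3). For the upper bound, take the largest odd $k\le R$ with $C^k\le D^{1/3}$, so that $C^kd^2\le D$. If there is none, take $k=1$, which needs only $d+1\le D$ parameters. In both cases $k=\Omega(\min\{R,\log D\})$. Now apply Theorem 3.4 with $\sigma=\min\{e^{c-5},R\}$.

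For the second claim, Theorem 3.3 requires $dD^{8/d}=\Omega(R/\log R)$. When $R\ge d^2$ is large, this gives $D=R^{\Omega(d)}$. Conversely, Theorem 3.4 with $\sigma=1$ and the largest odd $k\le R$ uses at most $(2R)^d$ parameters. ∎

## B Section 4 details

### B.1 The hard distribution

*Proof of Theorem 4.1.* Let $c$ be the claimed lower bound and let $G=(M+1)/\eta$. By Theorem 3.3 the scheme does not achieve $(c,G)$. So for some $\mathbf w$, the constraints in Definition 3.2 have no solution.

Each constraint defines a closed subset of the compact set $\Theta$, so finitely many of them are already infeasible. Thus there are finite nonempty sets of examples $E_1\subseteq E_2$, with $\mathbf w$ predicting all of $E_1$, such that no $\theta$ satisfies both
$$\max_{E_1}\ell_{\mathbf f,y}(\theta)\le c\qquad\text{and}\qquad\max_{E_2}\ell_{\mathbf f,y}(\theta)\le G.$$

For distributions $\mathcal P_1$ on $E_1$ and $\mathcal P_2$ on $E_2$, consider
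$$\operatorname{reg}(\theta)+(1-\eta)\,\mathbb E_{\mathcal P_1}\ell_{\mathbf f,y}(\theta)+\eta\,\mathbb E_{\mathcal P_2}\ell_{\mathbf f,y}(\theta).$$
This function is continuous, convex in $\theta$ and affine in $(\mathcal P_1,\mathcal P_2)$, on compact convex domains. By the minimax theorem it has a saddle point $(\hat\theta,\mathcal P_1,\mathcal P_2)$. Let $\mathcal P=(1-\eta)\mathcal P_1+\eta\mathcal P_2$. Part 1 holds by construction, and $\hat\theta$ is the unique regularized minimizer for $\mathcal P$.

At the saddle point, each $\mathcal P_i$ is supported on the examples of $E_i$ at which the loss of $\hat\theta$ is largest. Under the condition of part 2, the saddle value is at most $M+1$. Hence $\max_{E_2}\ell_{\mathbf f,y}(\hat\theta)\le G$, and infeasibility forces
$$\max_{E_2}\ell_{\mathbf f,y}(\hat\theta)\ge\max_{E_1}\ell_{\mathbf f,y}(\hat\theta)>c.$$
Every example in the support of $\mathcal P$ attains one of these two maxima. ∎

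### B.2 Rank error

*Proof of Corollary 4.1.* For an integer $s\ge1$ and $\delta\in(0,\frac12]$, let $\mathbf x^y$ have $s$ distinct points in $(y-\frac12-\delta,y-\frac12]$ and $s$ in $[y+\frac12,y+\frac12+\delta)$, including the points $y\pm\frac12$. Its optimal interval for the median is $J_y$. The error is at most $s$ everywhere, and it equals $s$ outside $J_y^\delta=(y-\frac12-\delta,y+\frac12+\delta)$.

In both parts we apply Theorem 4.1 with $\eta=1/\log R$ and $M=\log^2R$, and we replace each example $(\mathbf f,y)$ by $(\mathbf f,\mathbf x^y)$. Since $r(d,D)=O(\sqrt R)$, the lower bound in that theorem is at least $\frac13\log R$ for large $R$. By (1) and (2), the Cauchy prior has expected error at most
$$\tfrac2\varepsilon\big(3+\eta(2\log R+3)\big)=O(1/\varepsilon).$$

*Part 1.* By exactness, $\mu_{\hat\theta,\mathbf f}(J_y)\le R^{-1/3}$ throughout the support. The support is finite and the priors have densities, so we can choose $\delta$ with $\mu_{\hat\theta,\mathbf f}(J_y^\delta)\le2R^{-1/3}$ throughout. This choice does not affect the losses or $\hat\theta$. A prior of density at most $1/R$ obeys the same bound, and so does any mixture of the two.

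Let $s=\lfloor\frac{\log R}{3\varepsilon}\rfloor$. The normalizing constant of EM is at least $e^{-\varepsilon s/2}\ge R^{-1/6}$. Hence the output lies in $J_y^\delta$ with probability at most $2R^{-1/6}$, and otherwise its error is $s$.

*Part 2.* Let $s=\lfloor\frac{\log R}{12\varepsilon}\rfloor$ and $\delta=\frac12$. We turn the bounds $B$ into a convex scheme. Let $\mu_{\theta,\mathbf f}$ be the equal mixture of two distributions: the uniform distribution on $[-2R,2R]$, and the law of $\mathcal A_{\theta,\mathbf f}(\mathbf x^0)$ plus an independent uniform element of $\{-1,0,1\}$. Then $\mu_{\theta,\mathbf f}(J_y)\ge1/(8R)$ always.

Suppose $B_{\mathbf x^y,\mathbf f}(\theta)<s/2$. By Markov's inequality, $\mathcal A_{\theta,\mathbf f}(\mathbf x^y)$ lies in $J_{y-1}\cup J_y\cup J_{y+1}$ with probability at least $\frac12$. The datasets $\mathbf x^y$ and $\mathbf x^0$ differ in at most $2s$ points, so group privacy gives
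$$\mu_{\theta,\mathbf f}(J_y)\ge\tfrac1{12}e^{-2\varepsilon s}\ge\tfrac1{12}R^{-1/6}.$$
These two bounds show that
$$\ell_{\mathbf f,y}(\theta)=\log(12R^{1/6})+\frac{2\log(8R)}s\,B_{\mathbf x^y,\mathbf f}(\theta)$$
defines a convex scheme.

Apply Theorem 4.1 to it, with a small multiple of $\|\theta\|_2^2$ as the regularizer. Either $\min_\theta\mathbb E_{\mathcal P}\ell_{\mathbf f,y}>M$, or $\mathbb E_{\mathcal P}\ell_{\mathbf f,y}(\hat\theta)\ge\frac13\log R$. Since the regularizer takes values in $[0,1]$, in both cases $\min_\theta\mathbb E_{\mathcal P}\ell_{\mathbf f,y}\ge\frac13\log R-1$. Therefore
$$\min_\theta\mathbb E_{\mathcal P}B_{\mathbf x^y,\mathbf f}(\theta)\ge\frac{s\,(\frac16\log R-1-\log12)}{2\log(8R)}=\Omega\!\left(\frac{\log R}\varepsilon\right).\qquad∎$$
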